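\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\pz}{\boldsymbol{\omega}}
\newcommand{\act}{\boldsymbol{X}^\star}

\title{Tree-Width Limits for Inferring a Rumor's Source\\ in the Independent Cascade Model on Finite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Independent Cascade Model, every newly informed node passes a rumor to each uninformed neighbor with probability $p$. Berenbrink et al.\ [UAI'23] showed that the source of a supercritical cascade on an infinite regular tree can be inferred, with constant probability, from the nodes that are active at a late, unknown time. They asked for information-theoretic bounds on networks of a given tree-width.

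We determine the best success probability that a finite network of given tree-width allows, for fixed $p\in(0,1)$, a uniformly random source and a hidden time that is uniform in $[T,2T)$. It is $e^{-\Theta(T)}$ for tree-width one, $\Theta(1/\ln\ln T)$ for tree-width two, and $1-e^{-\Theta(k)}$, uniformly in $T$, for tree-width $k\ge3$. The closest candidate heuristic attains these orders on suitable networks. If the time is revealed, the least tree-width that allows constant success probability drops from three to two. If the degrees are bounded by a sufficiently large constant, it rises to $\Theta(\ln\ln T)$. Finally, the best $n$-node networks of tree-width at most $k$, where $k\ge3$, keep the source detectable for $\Theta(n\min\{k,\sqrt{\ln n}\}/\ln n)$ steps.
\end{abstract}

\section{Introduction}

A rumor or an infection is often noticed long after it started. By then an observer may see only the nodes that are currently passing it on. Whether this front still identifies the first node depends on the network. This paper asks how much structure a network needs for that to happen, and for how long it can happen.

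We work in the Independent Cascade Model \cite{KKT}. A node is \emph{active} for one step after it is informed, and in this step it informs each uninformed neighbor with probability $p$. Berenbrink, Hahn-Klimroth, Kaaser, Krieg and Rau \cite{BHKKR} studied an observer who sees the network and the active nodes but does not know the time. Their \emph{closest candidate heuristic} returns the center of the active set. On the infinite $d$-regular tree it finds the source with constant probability if $(d-1)p>1$, and otherwise the cascade dies out. They prove an analogue for Poisson Galton--Watson trees and remark that the results transfer to sparse random graphs on $n$ nodes for $o(\ln n)$ steps. In their conclusion they ask for information-theoretic bounds on networks with cycles, and they single out networks of a given tree-width.

We answer the extremal form of this question for finite networks with a uniformly random source and fixed $p\in(0,1)$. Our impossibility results hold for every network in the class and every estimator. The matching positive results hold on networks that we construct.

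Our first result is a phase transition between tree-width two and three. On every network of tree-width two, every estimator finds the source with probability $O(1/\ln\ln T)$ when the time is hidden and uniform in $[T,2T)$, and this slow rate is sharp. Some networks of tree-width three allow constant success probability however large $T$ is. The best failure probability then decays exponentially in the tree-width. Secondly, we show that the obstacle at tree-width two is the hidden time. An observer who knows the time succeeds with constant probability on some networks of tree-width two, but not on forests. Thirdly, we find the longest time for which an $n$-node network of tree-width $k\ge3$ can keep its source detectable. It is $\Theta(n/\ln n)$ for fixed $k$ and $\Theta(n/\sqrt{\ln n})$ if $k$ is unrestricted. Finally, under a sufficiently large constant degree bound, detection at time $T$ needs tree-width $\Theta(\ln\ln T)$.

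\paragraph{Related Work.}
The rigorous study of source detection began with Shah and Zaman \cite{SZ}, who treat the SI model on trees. Zhu and Ying \cite{ZY} analyze the Jordan center for the Independent Cascade Model when all informed nodes are visible. On Erd\H{o}s--R\'enyi graphs of at least logarithmic degree they prove possibility and impossibility results at times $O(\ln n)$. Huber and Kaaser \cite{HK} evaluate a geometric estimator by simulation. Bals, D\"oring, Klodt and Skretas \cite{BDKS} use tree-width in a different problem, where a searcher watches chosen nodes during repeated infections. The work closest to ours is \cite{BHKKR}, and we know of no earlier bound in terms of tree-width for its observation model.

Several of our tools have precedents. For deterministic spreading, a hidden starting time leaves only differences of distances observable, which leads to doubly resolving sets \cite{CHW}. Beaudou et al.\ \cite{Beaudou} bound the order of a graph of given metric dimension by cutting a tree decomposition into paths and counting distance vectors to separators. We use the same two devices, but our bound also depends on the random failure of edges. The cables in Section~\ref{sec:degree} adapt the series--parallel amplification of Moore and Shannon \cite{MS}. Replacing a wire by a bundle of wires goes back to von Neumann \cite{vN}.

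\section{Model and Results}

A network is a finite simple graph $G=(V,E)$ with $n$ nodes. We fix $p\in(0,1)$ and write $q=1-p$ and $\kappa=\ln(1/q)$. Constants, including those in asymptotic notation, depend only on $p$ unless stated otherwise.

The source $\pz$ is uniform on $V$ and is the only active node in step $0$. The cascade tries each edge at most once, so all coins can be tossed in advance \cite{KKT}. Let each edge be \emph{open} independently with probability $p$, and let $H$ be the graph of open edges. The set of nodes active in step $t$ is
\[
\act=S(\pz,t),\qquad\text{where}\quad S(v,t)=\{x\in V:\dist_H(v,x)=t\}.
\]

An \emph{estimator} is a map $f$ from sets of nodes to nodes. It may depend on $G$, $p$ and the distribution of $t$. It \emph{succeeds} if $\act\neq\emptyset$ and $f(\act)=\pz$. Allowing a guess on the empty snapshot would add at most $1/n$ to the success probability, and randomization does not help. The closest candidate heuristic, in the form given in \cite{BHKKR} for graphs with cycles, returns the nodes $u$ that minimize $\max_{x\in\act}\dist_G(u,x)$. We count it as successful only if $\pz$ is the unique minimizer. As in \cite{BHKKR}, \emph{weak detection} means a success probability bounded away from zero, and \emph{strong detection} means one that tends to one.

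To model an unknown time, we draw $t$ uniformly from $\{T,\dots,2T-1\}$, independently of $\pz$ and $H$. Let $\sigma_k(T)$ be the supremum of the success probability over all networks of tree-width at most $k$, of any size, and all estimators. Thus every estimator that is not told the time succeeds with probability at most $\sigma_k(T)$ at some fixed $t\in[T,2T)$.

\begin{theorem}[Unknown time]\label{thm:main}
The following hold, with $T\to\infty$ in the first two parts.
\begin{enumerate}[label=(\roman*),nosep]
\item $\sigma_1(T)=e^{-\Theta(T)}$.
\item $\sigma_2(T)=\Theta(1/\ln\ln T)$.
\item There is $c>0$ such that $q^{2k}\le1-\sigma_k(T)\le e^{-ck}$ for all $k\ge3$ and $T\ge1$.
\end{enumerate}
In each part, the closest candidate heuristic attains the lower bound on $\sigma_k(T)$ on a suitable network, at every time $t<2T$.
\end{theorem}

So weak detection is achievable exactly from tree-width three on, and strong detection exactly if the tree-width tends to infinity. Part (i) does not conflict with \cite{BHKKR}. The infinite regular tree describes the surroundings of a typical node in a regular graph of large girth, not in a finite tree.

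The transition moves if the observer knows the time.

\begin{theorem}[Known time]\label{thm:known}
Suppose that the estimator is given $t$.
\begin{enumerate}[label=(\roman*),nosep]
\item On every forest, every estimator succeeds with probability at most $(t+1)p^t/q$.
\item There is $c>0$ such that, for every $T$, some network of tree-width two has an estimator that succeeds with probability at least $c$ at every time $t\le T$.
\end{enumerate}
\end{theorem}

Next we fix the number of nodes and ask how late detection is possible. The case $k=n$ covers all networks.

\begin{theorem}[Time horizon]\label{thm:horizon}
Let $\tau=n\min\{k,\sqrt{\ln n}\}/\ln n$. There are $c,C>0$ such that the following hold for large $n$, uniformly in $k\ge3$.
\begin{enumerate}[label=(\roman*),nosep]
\item On every $n$-node network of tree-width at most $k$, we have $\pr(\act\ne\emptyset)=o_n(1)$ for $t\ge C\tau$.
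\item On some such network, the closest candidate heuristic succeeds with probability at least $c$ at every time $t\le c\tau$.
\end{enumerate}
\end{theorem}

The networks that achieve weak detection in these theorems contain nodes of large degree. The last theorem shows that this cannot be avoided at bounded tree-width, and it gives the cost of a degree bound.

\begin{theorem}[Bounded degree]\label{thm:degree}
Let $T\to\infty$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every $d$ there is $c_d>0$ such that, on all networks of maximum degree at most $d$ and tree-width at most $c_d\ln\ln T$, we have $\pr(\act\ne\emptyset)=o_T(1)$ for $t\ge T$.
\item There are constants $d_0$ and $c>0$ and networks of maximum degree at most $d_0$ and tree-width $O(\ln\ln T)$ on which the closest candidate heuristic succeeds with probability at least $c$ at every time $t\le T$.
\end{enumerate}
\end{theorem}

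The idea behind Theorem~\ref{thm:main} is as follows. If a part of the network is attached through two nodes, a late snapshot retains only the difference of the two exit times. The number of sources in this part that can be told apart is therefore bounded in terms of its length. Since edges fail, a long part needs many more nodes than its length. With three exits, two differences remain, and these can encode a position in a square grid.

\section{Proofs}

A \emph{two-terminal series--parallel graph} is built from single edges by series and parallel compositions. We use three standard facts about tree-width (see \cite{Bod}).
\begin{itemize}[nosep]
\item A graph of tree-width at most $k$ has at most $kn$ edges.
\item A graph of tree-width at most two with $n\ge2$ is a spanning subgraph of a 2-tree, which is a two-terminal series--parallel graph with $2n-3$ edges.
\item For $k\ge2$, tree-width at most $k$ is preserved by adding a pendant node and by replacing an edge with a two-terminal series--parallel graph.
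\end{itemize}

\subsection{Two lemmas}

Let $e_i$ be the number of edges between active and uninformed nodes in step $i$. For an edge set $A$, let $\dist_A$ be the distance along open edges of $A$, and let $\Delta(A)$ be its largest finite value.

\begin{lemma}\label{lem:thin}
Fix the source $v$.
\begin{enumerate}[label=(\alph*),nosep]
\item The probability that the cascade survives at least $r$ steps with $e_i\le x$ is at most $\exp(-rq^x)$.
\item If $G$ has at most $m$ edges and $t\ge1$, then $\pr(S(v,t)\ne\emptyset)\le\exp(-\frac t2q^{2m/t})$.
\item Let $m\ge2$. For any fixed family of at most $m^2$ sets of at most $m$ edges each, the maximum of $\Delta$ over the family has expectation $O(m/\ln m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The past determines $e_i$, and given the past, step $i$ ends the cascade with probability $q^{e_i}$. This gives (a). As $\sum_ie_i\le m$, at least half of the steps $0,\dots,t-1$ have $e_i\le2m/t$, which gives (b). For (c), apply (b) with $t=\lceil4\kappa m/\ln m\rceil$ to each set and each of its at most $2m$ nodes. Here $q^{2m/t}\ge m^{-1/2}$. Since $\Delta\le m$, the expectation is at most $t+2m^4\exp(-2\kappa\sqrt m/\ln m)=O(m/\ln m)$.
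\end{proof}

\begin{lemma}\label{lem:beacon}
Let $v$ be a node, and let $B\neq\emptyset$ be a set of nodes with $t\le\dist_H(v,b)=\dist_G(v,b)<\infty$ for all $b\in B$. Then
\begin{equation}\label{eq:front}
\min_{x\in S(v,t)}\dist_G(x,b)=\dist_G(v,b)-t\qquad\text{for all }b\in B.
\end{equation}
If, in addition, every $u\ne v$ satisfies $\dist_G(u,b)>\dist_G(v,b)$ for some $b\in B$, then the closest candidate heuristic returns exactly $v$ on $S(v,t)$.
\end{lemma}

\begin{proof}
Every $x\in S(v,t)$ has $\dist_G(v,x)\le t$, which gives ``$\ge$'' in \eqref{eq:front}. Equality holds for the node $x_b$ reached after $t$ edges of a shortest open path from $v$ to $b$. If $\dist_G(u,b)>\dist_G(v,b)$, then $\dist_G(u,x_b)\ge\dist_G(u,b)-\dist_G(x_b,b)>t$, so $u$ is not a minimizer.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof of Theorem~\ref{thm:main} (i).}
The upper bound follows from Theorem~\ref{thm:known} (i), which is proved independently below. For the lower bound, take a path with $6T$ edges. With probability at least $p^{6T}/3$, all edges are open and the source has distance at least $2T$ from both ends. Lemma~\ref{lem:beacon} then applies with the two ends as $B$. \qed

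\medskip
Part (ii) needs a counting lemma. A \emph{gate} of an edge set $A$ is a node incident with an open edge in $A$ and with an open edge outside $A$. The \emph{cost} of $A$ is $2\Delta(A)+3$.

\begin{lemma}\label{lem:count}
Fix $H$ and an estimator $f$. Suppose that the open edges are covered by edge sets of total cost $K$, each with fewer than $T/2$ edges and at most two gates. Then $f$ succeeds for at most $2TK$ pairs $(v,t)$ of a source and a time $T\le t<2T$.
\end{lemma}

\begin{proof}
A successful pair is determined by its snapshot $X$, because $v=f(X)$ and $t=\dist_H(v,x)$ for any $x\in X$. So it suffices to count the distinct nonempty sets $S(v,t)$.

Let $S(v,t)\ne\emptyset$, and choose a set $A$ of the cover that contains an open edge at $v$. An open path from $v$ either stays in $A$ or first leaves it at a gate. Hence
\[
\dist_H(v,x)=\min\{\dist_A(v,x),\,g(x)\},\qquad g(x)=\min_{a\text{ gate of }A}\bigl(\dist_A(v,a)+\dist_H(a,x)\bigr).
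\]
Since $t>|A|$, some gate has $\dist_A(v,a)<\infty$. So whenever $\dist_A(v,x)$ is finite, both $\dist_H(v,x)$ and $g(x)$ are at most $2|A|<t$. It follows that $S(v,t)=\{x:g(x)=t\}$.

This set is determined by $A$ and the at most two numbers $t-\dist_A(v,a)\in\{1,\dots,2T\}\cup\{-\infty\}$. At least one of them is finite, and two finite ones differ by at most $\Delta(A)$. This leaves at most $2T(2\Delta(A)+1)+4T$ possibilities for each $A$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main} (ii), upper bound.}
Let $T$ be large. We may assume $n>T$, as otherwise $\act$ is empty. There are $nT$ equally likely pairs $(v,t)$. By Lemma~\ref{lem:count}, it suffices to find a cover as in that lemma, depending on $H$, with expected cost $O(n/\ln\ln T)$.

\emph{Step 1: cutting the network into segments.}
Extend $G$ to a two-terminal series--parallel graph with $2n-3$ edges, and declare the added edges closed. Consider its binary composition tree. Each member $F$ of this tree is an edge set with two terminals, and no other node of $F$ is incident with an edge outside $F$.

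Put $s=\lfloor T/5\rfloor$ and call $F$ \emph{large} if $|F|>s$. The root is large. A child of a large member that is not itself large is a \emph{block}. The blocks partition the edges.

The large members without a large child are disjoint, so there are at most $2n/s$ of them. We put their at most $4n/s$ blocks into the cover. By Lemma~\ref{lem:thin} (c), these have total expected cost $O(n/\ln s)$.

There are also at most $2n/s$ members with two large children. The members with exactly one large child therefore form at most $4n/s$ maximal vertical paths, and each such member has one block as a child. We walk up each path and end a \emph{segment} as soon as its blocks contain more than $s$ edges, or when the path ends. This gives at most $6n/s$ segments, each with at most $2s<T/2$ edges in its blocks. It remains to cover the blocks of one segment at expected cost $O(s/\ln\ln s)$.

\emph{Step 2: covering a segment.}
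A segment is a sequence $F_0\subset F_1\subset\dots\subset F_m$ in which $F_i$ is a series or parallel composition of $F_{i-1}$ and a two-terminal graph $R_i$. We merge consecutive parallel compositions into one, so that no two consecutive indices are parallel. For a series index $i$, name the terminals so that $F_{i-1}$ has $z_i,x_i$, the graph $R_i$ has $x_i,y_i$, and $F_i$ has $z_i,y_i$. Call a series index $i$ \emph{broken} if all edges of $R_i$ are closed.

Suppose that there is a broken index, and let $i\le j$ be the first and the last one. We claim that $M=R_i\cup\dots\cup R_j$ has no gates other than $z_i$ and $z_j$. A gate of $M=F_j\setminus F_{i-1}$ is a terminal of $F_{i-1}$ or of $F_j$. The node $x_i$ is not a terminal of $F_i$, so all its edges in $M$ belong to $R_i$ and are closed. The node $y_j$ does not occur in $F_{j-1}$, so all its edges in $M$ belong to $R_j$ and are closed. This proves the claim.

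We cover the segment by $M$ and by the sets $R_l$ with $l<i$ or $l>j$, which we call \emph{outer}. If no index is broken, all $R_l$ are outer and there is no $M$.

\emph{Step 3: the cost.}
There are at most $(2s)^2$ possibilities for $M$, so its expected cost is $O(s/\ln s)$ by Lemma~\ref{lem:thin} (c).

Call a series index $l$ \emph{light} if $|R_l|\le\ln s/(2\kappa)$. Light indices are broken independently, each with probability at least $s^{-1/2}$. Scanning from both ends of the segment, we see that the expected number of outer light indices is at most $2\sqrt s$. At most $4\kappa s/\ln s$ series indices are not light. The outer parallel indices outnumber the outer series indices by at most two. Hence the expected number of outer sets is $O(s/\ln s)$.

Since $\Delta(R_l)\le|R_l|$, the outer sets with at most $\sqrt{\ln s}$ edges have total expected cost $O(s/\sqrt{\ln s})$. By Lemma~\ref{lem:thin} (c), each $R_l$ with more than $\sqrt{\ln s}$ edges has expected cost $O(|R_l|/\ln\ln s)$. Summing this over all such $R_l$, outer or not, gives $O(s/\ln\ln s)$. \qed

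\paragraph{Proof of Theorem~\ref{thm:main} (ii), lower bound.}
An \emph{$m$-link} between two nodes consists of $m$ internally disjoint paths of length two. It \emph{fails} if none of them is open, which has probability $(1-p^2)^m$.

Let $\ell=\lceil\ln T\rceil$. Take the grid points $\{0,\dots,3T\}\times\{0,\dots,\ell\}$ with all vertical edges and with the horizontal edges of rows $0$ and $\ell$. This is a subdivided ladder, so it has tree-width two. Replace each horizontal edge by an $O(\ln T)$-link that fails with probability at most $1/(24T)$. Replace each vertical edge by an $O(\ln\ell)$-link that fails with probability at most $1/(4\ell)$. The resulting network has tree-width two and $O(T\ell\ln\ell)$ nodes.

With probability $\Omega(1/\ln\ell)$, the source is a grid point in one of the columns $T,\dots,2T$. Given this, with probability at least $1/2$ no horizontal link and no link in the column of the source fails. Assume that both events occur.

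Place the inner nodes of each link at the midpoint of its edge. Distances in $G$ are then at least twice the $\ell_1$-distances. The source reaches each of the four corners by an open path of exactly this length, which is at least $2T$. Inside the rectangle, the $\ell_1$-distances from $(x,y)$ to the corners are the four functions $\pm x\pm y$, up to additive constants. Every other node has a different position, so it is strictly farther than the source from some corner. Lemma~\ref{lem:beacon} applies with the corners as $B$. \qed

\paragraph{The skeleton.}
All remaining constructions start from one graph $\Sigma$. Its parameters are an integer $h\ge1$ and an even integer $L$ with $2\le L\le4^h$.

Consider the quadtree of the grid $\{0,\dots,2^h-1\}^2$. Its nodes are the dyadic squares, and its leaves are the cells $(x,y)$. For $j<h$, the cells in a square of side $2^j$ share the binary digits $x_j,y_j$ of weight $2^j$. For $i=1,2,3$, we form a tree $Q_i$ by replacing the edge from such a square to its parent with a path of length
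\[
2^{j+1}(5+\varepsilon_i),\qquad\text{where}\quad(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(x_j,\;y_j,\;-x_j-y_j).
\]
The nodes of this path, except its upper end, have \emph{level} $j$. To the root we attach a path of length $L$, the \emph{tail}, whose far end is $b_i$. The root and the tail have level $h$.

The graph $\Sigma$ consists of the disjoint trees $Q_1,Q_2,Q_3$ and one new node for each cell, called a \emph{site}. A site is joined to the leaf of its cell in each of the three trees. Let $Q_i^+$ be the tree formed by $Q_i$ and the sites. Let $\dist_i$ be its metric and put $\phi_i(u)=\dist_i(u,b_i)$. With $D=1+10(2^h-1)+L$, the site $v=(x,y)$ satisfies
\begin{equation}\label{eq:coord}
\phi_1(v)=D+2x,\qquad\phi_2(v)=D+2y,\qquad\phi_3(v)=D-2x-2y.
\end{equation}

\begin{lemma}\label{lem:skeleton}
\begin{enumerate}[label=(\alph*),nosep]
\item For $u\in Q_i^+$, the path in $Q_i^+$ is the unique shortest path from $u$ to $b_i$ in $\Sigma$.
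\item For every site $v$ and every node $u\ne v$, there is an $i$ with $\dist_\Sigma(u,b_i)>\dist_\Sigma(v,b_i)$.
\item Take $r\ge2$ copies of the quadtree. For each cell, add any number of nodes, each joined to some of the $r$ leaves of this cell. This graph has tree-width at most $r$. In particular, $\Sigma$ has tree-width at most three.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v,v'$ be sites whose smallest common square has side $2^j$. Then $\dist_i(v,v')\ge12(2^j-1)$, while their coordinates differ by at most $2^j-1$. By \eqref{eq:coord},
\begin{equation}\label{eq:lip}
|\phi_a(v)-\phi_a(v')|\le\tfrac13\dist_i(v,v')\qquad\text{for all }a,i\in\{1,2,3\}.
\end{equation}

(a) A path from $u$ to $b_i$ consists of edges of $Q_i^+$ and of excursions through another tree between two distinct sites. An edge changes $\phi_i$ by one. By \eqref{eq:lip}, an excursion changes it by at most a third of its length. So a path with an excursion is longer than $\phi_i(u)$.

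(b) Put $\Phi(u)=\sum_i\dist_\Sigma(u,b_i)$. By (a) and \eqref{eq:coord}, the sites have distinct distance vectors and all have $\Phi=3D$. This settles the case that $u$ is a site. For any other $u$ we show $\Phi(u)>3D$. Say $u\in Q_1$; the other two cases are identical. Let $w$ and $w'$ be the first sites on shortest paths from $u$ to $b_2$ and to $b_3$. Put $\rho=\dist_1(u,w)+\dist_1(u,w')>0$. The triangle inequality gives $\phi_1(u)\ge\frac12(\phi_1(w)+\phi_1(w')-\rho)$ and $\dist_1(w,w')\le\rho$. Hence
\begin{align*}
\Phi(u)&=\phi_1(u)+\rho+\phi_2(w)+\phi_3(w')\\
&\ge3D+\frac\rho2+\frac{\phi_2(w)-\phi_2(w')}2+\frac{\phi_3(w')-\phi_3(w)}2\;\ge\;3D+\frac\rho6,
\end{align*}
where the last step uses \eqref{eq:lip}.

(c) Give each square the bag of its $r$ copies. Connect this bag to the bag of the parent square through $r$ bags of size $r+1$ that exchange one copy at a time. Each added node gets a bag together with the $r$ leaves of its cell. Subdivisions and tails preserve the bound.
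\end{proof}

We record two counts. For $j<h$, each $Q_i$ has at most $12\cdot4^h2^{-j}$ nodes of level $j$. For $j\le h$, a path from a leaf to $b_i$ has at most $12\cdot4^j$ nodes of level $j$. Summing over the nodes $u$ of such a path therefore gives
\begin{equation}\label{eq:union}
\sum_u\delta^{\,\mathrm{level}(u)+1}\le24\delta\qquad\text{for }0\le\delta\le1/8.
\end{equation}

A network $G$ \emph{realizes} $\Sigma$ if there is a map $\pi$ from its nodes to those of $\Sigma$ that sends edges to edges and under which each site has exactly one preimage. We identify a site with its preimage. A path is \emph{upward} if its image moves towards $b_i$ in one tree $Q_i^+$ at every step. A site is \emph{good} if, for each $i$, an open upward path leads from it to a preimage of $b_i$.

\begin{lemma}\label{lem:good}
If $G$ realizes $\Sigma$ and the source is a good site $v$, then the closest candidate heuristic succeeds at every time $t\le L$.
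\end{lemma}

\begin{proof}
The map $\pi$ does not increase distances. By Lemma~\ref{lem:skeleton} (a), the three open paths are thus shortest paths in $G$, of lengths $\phi_i(v)\ge L$. Let $B$ be the set of their ends. Every $u\ne v$ has $\pi(u)\ne v$, so Lemma~\ref{lem:skeleton} (b) gives the remaining condition of Lemma~\ref{lem:beacon}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main} (iii).}
The average degree is at most $2k$. By Jensen's inequality, the source has no open edge with probability at least $q^{2k}$. This proves the first inequality.

For the second, let $L$ be the largest even integer not exceeding $4^h/h$, and take $h$ so large that $L\ge2T$. Call a node of $Q_i$ \emph{even} or \emph{odd} according to its distance from the root. Every odd node has exactly two neighbors, both even. Let $G_\mu$ arise from $\Sigma$ by replacing each odd node of level $j$ with a $\mu(j+1)$-link between its neighbors. Then $G_\mu$ realizes $\Sigma$ and has tree-width at most three. Its number of nodes is
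\[
O\Bigl(\mu\sum_{j<h}(j+1)4^h2^{-j}+\mu hL\Bigr)=O(\mu4^h).
\]
A link of level $j$ fails with probability $\delta^{j+1}$, where $\delta=(1-p^2)^\mu$. Choose a constant $\mu$ with $\delta\le1/48$. By \eqref{eq:union}, each site is good with probability at least $(p/2)^3$. The $4^h$ sites are a constant fraction of all nodes, so the heuristic succeeds with probability $\Omega(1)$ by Lemma~\ref{lem:good}. This proves the claim for $k$ in any bounded range.

Now let $k$ be large. Put $r=\lfloor k/3\rfloor$ and $N=\lceil e^{\gamma r}\rceil$, where $\gamma=\min\{1/100,\kappa/16\}$. There are sets $C_1,\dots,C_N\subseteq\{1,\dots,r\}$ with $|C_a\setminus C_{a'}|\ge r/8$ for all $a\ne a'$. Indeed, for independent uniform subsets, each of these conditions fails with probability at most $e^{-r/32}$ by Hoeffding's inequality, and $N^2e^{-r/32}<1$.

Take $G_\mu$ with $\mu=r$, delete its sites, and make $r$ numbered copies of each of the three remaining components. For each site $v$ add nodes $(v,1),\dots,(v,N)$. Join $(v,a)$ to the leaf of $v$ in every copy whose number lies in $C_a$. By Lemma~\ref{lem:skeleton} (c), the tree-width is at most $3r\le k$. The natural map $\pi$ to $\Sigma$ sends edges to edges.

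The source is one of the added nodes, say $(v,a)$, except with probability $O(r^2/N)$. Except with further probability $72r(1-p^2)^r+3Nq^{r/8}$, the following two events occur.
\begin{itemize}[nosep]
\item In each of the $3r$ copies, no link fails between the leaf of $v$ and the end of the tail.
\item For every $a'\ne a$ and each of the three components, the source has an open edge to a copy whose number lies in $C_a\setminus C_{a'}$.
\end{itemize}
The exceptional probabilities add up to $e^{-\Omega(k)}$. Let $B$ consist of the tail ends of all copies to which the source has an open edge. It contains a preimage of each $b_i$. As in Lemma~\ref{lem:good}, the source reaches every node of $B$ by an open shortest path, and every $u$ with $\pi(u)\ne v$ is strictly farther from some node of $B$.

It remains to treat $u=(v,a')$ with $a'\ne a$. Pick $b\in B$ with $\pi(b)=b_1$ in a copy whose number is not in $C_{a'}$. By Lemma~\ref{lem:skeleton} (a), a path from $u$ to $b$ of length at most $\phi_1(v)$ would be upward. After its first edge it would stay in one copy, which must be the copy of $b$. But $u$ has no edge to that copy. So $u$ is strictly farther from $b$ than the source is, and Lemma~\ref{lem:beacon} applies. \qed

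\subsection{Proof of Theorem~\ref{thm:known}}

\paragraph{Proof of Theorem~\ref{thm:known} (i).}
Fix $t$ and $f$, and root every component. Suppose that $f$ succeeds for the source $v$. The path from $v$ to a node $x\in S(v,t)$ climbs $j$ edges to a node $u$ and then descends $t-j$ edges. Choose $x$ with $j$ minimal, breaking ties by a fixed order, and charge the success to $(x,j)$. There are $n(t+1)$ such pairs. It suffices to show that, summed over all $v$, each pair receives expected charge at most $p^t/q$.

Fix $(x,j)$. This determines $u$. If $j=0$, then $v=u$ and the path to $x$ is open with probability $p^t$. Let $j\ge1$, and let $\mathcal O$ be the event that the path from $u$ to $x$ is open. For a source $v$ that can be charged to $(x,j)$, let $e$ be the last edge on the path from $v$ to $u$. Let $Y_e$ be the set of nodes at distance $t-j$ from $u$ in $H-e$.

If $v$ is charged, the minimality of $j$ gives $S(v,t)=Y_e$. Both $Y_e$ and $\mathcal O$ are independent of the edges between $v$ and $u$. So $v$ is charged with probability at most
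\[
p^j\,\pr\bigl(\mathcal O,\ f(Y_e)=v\bigr)=\frac{p^j}q\,\pr\bigl(\mathcal O,\ f(Y_e)=v,\ e\text{ closed}\bigr)\le\frac{p^j}q\,\pr\bigl(\mathcal O,\ f(S(u,t-j))=v\bigr).
\]
The events on the right are disjoint for different $v$. The sum is therefore at most $p^j\pr(\mathcal O)/q=p^t/q$. \qed

\paragraph{Proof of Theorem~\ref{thm:known} (ii).}
Take $G_\mu$ with the constant $\mu$ chosen above and with $L\ge T$, and delete the preimage of $Q_3$. By Lemma~\ref{lem:skeleton} (c), the remaining network has tree-width two. With probability $\Omega(1)$, the source is a site $(x,y)$ with open upward paths to $b_1$ and $b_2$. These are shortest paths. By \eqref{eq:front} and \eqref{eq:coord}, the numbers $t+\min_{z\in\act}\dist_G(z,b_i)$ for $i=1,2$ then equal $D+2x$ and $D+2y$. An estimator that knows $t$ reads off the source. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}

\paragraph{Proof of Theorem~\ref{thm:horizon} (i).}
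If $t\ge4\kappa kn/\ln n$, then Lemma~\ref{lem:thin} (b) with $m=kn$ bounds the survival probability by $\exp(-t/(2\sqrt n))=o_n(1)$. It remains to treat $t\ge Cn/\sqrt{\ln n}$ on an arbitrary network.

Let $a_i$ be the number of active nodes in step $i$, and let $u_i$ be the number of their uninformed neighbors. Each time a node is counted in some $u_i$, it is informed with conditional probability at least $p$. At most $n$ nodes are ever informed, so
\[
\pr\Bigl(\sum_iu_i>2n/p\Bigr)\le\pr\bigl(\Bin(\lceil2n/p\rceil,p)\le n\bigr)\le e^{-n/4}.
\]
Outside this event, $\sum_i(a_i+u_i)\le3n/p$. Then at least half of the first $t$ steps have $a_i+u_i\le6n/(pt)$. For these steps, $e_i\le a_iu_i\le(3n/(pt))^2\le\ln n/(2\kappa)$ if $C$ is large. By Lemma~\ref{lem:thin} (a), the survival probability is at most $e^{-n/4}+\exp(-t/(2\sqrt n))$. \qed

\medskip
The last two constructions replace nodes by sets of nodes, called \emph{fibers}. A \emph{half} of a fiber is a subset with at least half of its elements. Consider a subnetwork leading from a fiber $U$ up to a fiber $U'$. Its \emph{loss} is the maximum, over all halves $A$ of $U$, of the probability that its open upward paths from $A$ do not reach a half of $U'$. For edge-disjoint subnetworks, the loss of a series composition is at most the sum of the losses, and the loss of a parallel composition is at most their product.

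Suppose that, in a bipartite graph between $U$ and $U'$, every half of $U$ sends at least $e$ edges to every half of $U'$. If no half of $U'$ is reached, the unreached nodes form a half. A union bound over this set gives
\begin{equation}\label{eq:loss}
\text{loss}\le2^{|U'|}q^{e}.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:horizon} (ii).}
It suffices to construct, for each large $h$, a suitable network with $O(4^h)$ nodes and $L=\Omega(4^h\min\{k,\sqrt h\}/h)$. We then take the largest $h$ for which the size bound is at most $n$ and add pendant nodes to reach exactly $n$. Pendant nodes preserve the hypotheses of Lemma~\ref{lem:beacon}.

Fix an integer $\nu$ with $\delta:=2^\nu q^{\nu^2/4}\le1/48$. For $3\le k<4\nu$, the network $G_\mu$ with constant $\mu$ suffices. For $k\ge4\nu$, put $w=\min\{\lfloor k/4\rfloor,\nu\lfloor\sqrt h\rfloor\}$, and let $L$ be the largest even integer not exceeding $4^hw/(\nu h)$. In $\Sigma$, replace the even and the odd nodes of level $j$ by fibers of sizes
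\[
w_j=\min\{w,\nu(j+1)\}\qquad\text{and}\qquad m_j=\lceil\nu^2(j+1)/w_j\rceil,
\]
respectively. Keep the sites, and replace all edges by complete bipartite graphs. This network realizes $\Sigma$. Both sizes lie between $\nu$ and $\nu(j+1)$, and at level $h$ both are $O(h/w)$. So there are $O(4^h)$ nodes.

To bound the tree-width, suppress the odd nodes of $\Sigma$, take a decomposition of width three, and replace each node by its fiber. Each node in an odd fiber then gets a new bag together with the two neighboring fibers. All bags have at most $4w\le k$ nodes.

Consider an edge of $Q_i$ whose lower end has level $j$. Its lower and upper fibers satisfy $|U|\ge\nu$ and $|U||U'|\ge\nu^2(j+1)$. By \eqref{eq:loss}, its loss is at most $(2^{1/\nu}q^{1/4})^{|U||U'|}\le\delta^{j+1}$. All $3\nu$ edges at a site are open with probability $p^{3\nu}$. By \eqref{eq:union}, each site is thus good with probability at least $p^{3\nu}/8$, and Lemma~\ref{lem:good} completes the proof. \qed

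\subsection{Proof of Theorem~\ref{thm:degree}}\label{sec:degree}

\paragraph{Proof of Theorem~\ref{thm:degree} (i).}
We use the tree-partition theorem \cite{DO,Wood}. If a graph has tree-width at most $k$ and maximum degree at most $d$, where $k,d\ge1$, then its nodes can be partitioned into parts of size at most $24kd$ whose quotient graph is a forest.

Take $c_d=1/(48\kappa d^2)$ and $k=\lfloor c_d\ln\ln T\rfloor$. At most $a=24kd^2$ edges leave a part, and $q^a\ge(\ln T)^{-1/2}$. Root the forest. Every component of $H$ meets a unique highest part.

All edges from a part to its parent are closed with probability at least $q^a$, independently for different parts. So the probability that the source lies at least $j$ generations below the highest part of its component is at most $(1-q^a)^j$. On the other hand, a component has at most $a^{j+1}$ nodes fewer than $j$ generations below its highest part. If $\act\ne\emptyset$, the component of the source has more than $T$ nodes, and there are at most $n/T$ such components. Therefore
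\[
\pr(\act\ne\emptyset)\le\exp\bigl(-j/\sqrt{\ln T}\bigr)+a^{j+1}/T.
\]
Both terms tend to zero for $j=\lfloor\ln T/(2\ln a)\rfloor$. \qed

\medskip
For part (ii), widening the paths of $\Sigma$ directly would require fibers of logarithmic size. We first make the paths reliable without raising the tree-width.

The \emph{cable} of length $\ell$ is a two-terminal series--parallel graph defined recursively. For $\ell\le50$ it is a path with $\ell$ edges. For $\ell>50$, write $\ell-2$ as a sum of eight integers that differ by at most one, and let a \emph{strand} be the series composition of cables of these lengths. The cable is the series composition of an edge, two strands in parallel, and another edge.

By induction, the terminals have degree one, all degrees are at most three, and the distance from the lower terminal maps the cable onto a path of length $\ell$, sending edges to edges. The cable has at most $\ell^{3/2}$ edges, because $2+16(\ell/8+1)^{3/2}\le\ell^{3/2}$ for $\ell>50$.

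\begin{lemma}\label{lem:cable}
Replace the nodes of a cable by fibers and its edges by bipartite graphs of loss at most $\eta\le10^{-4}$. Then the total loss is at most $50\eta$, whatever the length.
\end{lemma}

\begin{proof}
This is clear for $\ell\le50$. For $\ell>50$, induction bounds the loss by $2\eta+(8\cdot50\eta)^2\le50\eta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:degree} (ii).}
Let $h=\lceil\log_2T\rceil$ and $L=2^h$. In $\Sigma$, replace each tail and each path from a square to its parent by a cable of the same length. The resulting graph $\Sigma'$ realizes $\Sigma$, has tree-width at most three and has maximum degree at most five. Its nodes inherit the levels of their images.

Fix an integer $\nu\ge256$ with $2q^{\nu/16}\le2^{-14}$. By Marcus, Spielman and Srivastava \cite{MSS}, for every $w=\nu2^a$ with $a\ge0$ an integer there is a simple $\nu$-regular bipartite graph with $w$ nodes on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt{\nu-1}$. By the expander mixing lemma, any two halves on opposite sides are joined by at least $\nu w/4-2\sqrt\nu\,w\ge\nu w/8$ edges.

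Replace each node of level $j$ in $\Sigma'$ by a fiber of size $w_j$, the least number of the form $\nu2^a$ that is at least $\log_2(j+2)$. Then $w_0=\nu$ and $w_{j+1}\in\{w_j,2w_j\}$. Join adjacent fibers of equal size by one of the graphs above. If the upper fiber is twice as large, split it into two equal parts and join each of them to the lower fiber in this way. Join each site to all nodes in the fibers of its three leaves.

This network realizes $\Sigma$. Its maximum degree is at most $d_0=10\nu$, and its tree-width is less than $4w_h=O(\ln\ln T)$. Its number of nodes is
\[
O\Bigl(\sum_{j\le h}4^{h-j}\,2^{3j/2}\,w_j\Bigr)=O(4^h).
\]

Consider an edge of $\Sigma'$ whose lower end has level $j$, and let $U'$ be its upper fiber. Whether or not the size doubles, \eqref{eq:loss} applies with $e=\nu|U'|/16$. So the loss is at most $2^{-14|U'|}\le(j+2)^{-14}<10^{-4}$. The route from a leaf to the end of the tail passes through one cable of each level. By Lemma~\ref{lem:cable}, its loss is at most $50\sum_{j\ge0}(j+2)^{-14}<1/2$. Each site is therefore good with probability at least $p^{3\nu}/8$. Since $L\ge T$ and the sites are a constant fraction of all nodes, Lemma~\ref{lem:good} completes the proof. \qed

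\section{Conclusion}

For finite networks with a uniform source and fixed $p$, three is the least tree-width at which the active nodes can identify the source with constant probability at arbitrarily late unknown times. Knowledge of the time saves exactly one unit of tree-width. In the unknown-time problems above, no estimator improves on the orders that the closest candidate heuristic of \cite{BHKKR} achieves on the best networks.

Our positive results concern constructed networks, and they do not decide whether detection is possible on a given network of tree-width three. Two quantitative questions also remain. One is the exact exponential rate of $1-\sigma_k(T)$ in $k$. The other is whether Theorem~\ref{thm:degree} (ii) holds for every degree bound $d$ with $(d-1)p>1$, the threshold on the regular tree.

\begin{thebibliography}{99}

\bibitem{BDKS} B.~Bals, M.~D\"oring, N.~Klodt, and G.~Skretas. Catch me if you can: Finding the source of infections in temporal networks. arXiv:2412.10877, 2024.

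\bibitem{Beaudou} L.~Beaudou, P.~Dankelmann, F.~Foucaud, M.~A. Henning, A.~Mary, and A.~Parreau. Bounding the order of a graph using its diameter and metric dimension: A study through tree decompositions and VC dimension. \emph{SIAM J. Discrete Math.}, 32, 2018.

\bibitem{BHKKR} P.~Berenbrink, M.~Hahn-Klimroth, D.~Kaaser, L.~Krieg, and M.~Rau. Inference of a rumor's source in the independent cascade model. In \emph{Proc. UAI}, pages 152--162, 2023. arXiv:2205.12125.

\bibitem{Bod} H.~L. Bodlaender. A partial $k$-arboretum of graphs with bounded treewidth. \emph{Theoret. Comput. Sci.}, 209:1--45, 1998.

\bibitem{CHW} X.~Chen, X.~Hu, and C.~Wang. Approximation for the minimum cost doubly resolving set problem. \emph{Theoret. Comput. Sci.}, 609, 2016.

\bibitem{DO} G.~Ding and B.~Oporowski. Some results on tree decomposition of graphs. \emph{J. Graph Theory}, 20:481--499, 1995.

\bibitem{HK} S.~Huber and D.~Kaaser. Finding patient zero via low-dimensional geometric embeddings. arXiv:2604.16074, 2026.

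\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{Proc. KDD}, pages 137--146, 2003.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182:307--325, 2015.

\bibitem{MS} E.~F. Moore and C.~E. Shannon. Reliable circuits using less reliable relays. \emph{J. Franklin Inst.}, 262:191--208, 1956.

\bibitem{SZ} D.~Shah and T.~Zaman. Rumors in a network: Who's the culprit? \emph{IEEE Trans. Inform. Theory}, 57:5163--5181, 2011.

\bibitem{vN} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, pages 43--98. Princeton University Press, 1956.

\bibitem{Wood} D.~R. Wood. On tree-partition-width. \emph{European J. Combin.}, 30:1245--1253, 2009.

\bibitem{ZY} K.~Zhu and L.~Ying. Source localization in networks: Trees and beyond. arXiv:1510.01814, 2015.

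\end{thebibliography}

\end{document}
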